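# Optimal Horizon and Variance Dependence in Online KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning with a KL penalty admits logarithmic regret (Zhao et al., 2025), but the known bound is loose in the horizon $H$ and ignores the noise level. With rewards in $[0,1]$ at each stage, it is $\widetilde O(\eta H^5d\log N)$. Here $1/\eta$ is the penalty weight, $d$ is the eluder dimension of one stage, and $N$ counts value functions and bonus functions. We give an algorithm with regret $\widetilde O(\eta H^3d\log N)$ for every $\eta\ge1$ and every number of episodes. It needs only Bellman completeness and has no bonus class. We also prove a matching lower bound. The upper bound follows from a stronger one in which $\eta$ multiplies only the total variance of the problem, which the learner neither knows nor models. For contextual bandits, $\eta$ multiplies only a variance-weighted eluder dimension. The analysis rests on an exact telescoping identity for the regularized suboptimality, and on variance forecasts calibrated to the weights that this identity produces.

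## 1 Introduction

Post-training of language models commonly maximizes reward minus a KL penalty to a reference policy. The penalty makes the objective curved, so a small estimation error costs only its square. Zhao et al. (2025) used this to prove logarithmic regret without a coverage assumption. For values normalized to $[0,1]$, their Theorems 4.1 and 5.1 give

$$
\widetilde O(\eta\, d\log N)\ \text{ for bandits},\qquad \widetilde O(\eta H^2D\log N_{\mathcal F\oplus\mathcal B})\ \text{ for MDPs}.
$$

Here $D$ is the sum of the eluder dimensions of the $H$ stages, and $N_{\mathcal F\oplus\mathcal B}$ includes the size of a bonus class. They leave the horizon dependence open. Liu (2026) recently found the optimal dependence for tabular problems with a simulator, leaving exploration and function approximation open. We address the following question:

> *How does the optimal regret of online KL-regularized RL depend on the horizon and on the noise?*

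Our contributions, in the same normalization, are as follows.

- For contextual bandits, we prove regret $\widetilde O((\eta d_{\sigma^2}+\min\{1,\eta\}d)\log N)$. The quantity $d_{\sigma^2}\le d$ is the eluder dimension with each point weighted by its unknown noise variance.
- For MDPs, we replace the factor $\eta H^2$ by $\eta\nu+m+1$ and remove the bonus class. Here $\nu$ measures total variance, and $m\le H-1$ is the number of random transitions in an episode. If rewards are nonnegative with total at most one, then $\nu\le3$. Token generation has $m=0$.
- We prove a lower bound $\widetilde\Omega(\eta\nu Hd\log N)$ for $\log N\lesssim d$. Our rate is therefore optimal jointly in $\eta,\nu,H,d$ and $\log N$, up to logarithms, whenever $\eta\nu\gtrsim m+\log d$.

## 2 Related Work

**Table 1.** Logarithmic factors other than the log-size of the class are omitted. The MDP rows are scaled to rewards in $[0,1]$ per stage, with $\eta\ge1$.

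| Setting | Reference | Guarantee |
|---|---|---|
| Bandits | Zhao et al. (2025) | regret $\eta d\log N$ |
| Bandits | Wang et al. (2026) | regret $\eta e^{2\eta}\log N$ |
| Bandits | **Theorem 4.1** | regret $(\eta d_{\sigma^2}+\min\{1,\eta\}d)\log N$ |
| Tabular MDPs, pure exploration | Tiapkin et al. (2024) | $\eta H^5S^2A/\epsilon$ samples |
| Discounted tabular MDPs, simulator | Liu (2026) | $\eta H^3SA/\epsilon$ samples for small $\epsilon$ |
| General MDPs, online | Zhao et al. (2025) | regret $\eta H^5d\log N_{\mathcal F\oplus\mathcal B}$ |
| General MDPs, online | **Corollary 5.2, Theorem 5.3** | regret $\eta H^3d\log N$, with matching lower bound |

**Theory of KL-regularized RL.** The closest work is Zhao et al. (2025). We take from it the setting, the complexity measure, and the principle of playing the Gibbs policy of a pointwise optimistic estimate. Hong et al. (2026) extend its guarantees to misspecified classes. Ji et al. (2026) obtain near-optimal regret for multi-armed bandits. Wang et al. (2026) trade the eluder dimension for an exponential factor in $\eta$. Liu (2026) analyzes a plug-in estimator through a martingale identity and a regularized law of total variance. Our Lemma 5.4 serves the same purpose as that identity but holds for errors of any size. Lemma 3.6 is a variant of that variance bound.

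**Variance-aware learning.** Total variance arguments go back at least to Azar et al. (2013). Weights that combine variance and uncertainty appear in Zhou and Gu (2022). For unregularized RL with general classes, Agarwal et al. (2023) and Zhao, He and Gu (2023) learn such weights, assuming completeness for second moments and a bonus class. We borrow the dyadic grouping of weights from the latter paper. Jia et al. (2024) and Pacchiano (2025) treat unregularized bandits with unknown variances, at the cost of a higher power of the eluder dimension.

**Other tools.** Our confidence sets contain pairs of consecutive value functions, as in Jin et al. (2021). We test the pairs by betting (Waudby-Smith and Ramdas, 2024). The weights come from defensive forecasting (Vovk et al., 2005), and their guarantee is a one-sided form of online multicalibration (Gupta et al., 2022).

**Notation.** Write $[n]=\{1,\dots,n\}$, $\kappa=\min\{1,\eta\}$ and $\bar\eta=\max\{1,\eta\}$, so that $\kappa\bar\eta=\eta$. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants. State and action spaces are countable.

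## 3 Background

### 3.1 KL-Regularized Contextual Bandits

In round $t$, the learner sees $s_t\sim\rho$, draws $a_t\sim\pi_t(\cdot|s_t)$, and receives $r_t\in[-1,1]$. At $z=(s,a)$, the reward has mean $R^*(z)$ and variance $\sigma^2(z)$. The objective and the regret are

$$
J(\pi)=\mathbb E_{s\sim\rho}\Big[\mathbb E_{a\sim\pi}R^*(s,a)-\tfrac1\eta\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_{\rm ref}(\cdot|s)\big)\Big],\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\big(J(\pi^*)-J(\pi_t)\big),
$$

where $\pi^*$ maximizes $J$.

**Assumption 3.1 (Realizability).** $R^*$ belongs to a known finite class $\mathcal R$ of $[0,1]$-valued functions.

**Definition 3.2 (Weighted eluder dimension).** For a class $\mathcal F$, a number $\lambda>0$ and a function $\omega\ge0$, let

$$
U(z_t;z_{1:t-1})=\max_{f,f'\in\mathcal F}\frac{|f(z_t)-f'(z_t)|}{\sqrt{\lambda+\sum_{i<t}(f(z_i)-f'(z_i))^2}},
$$

$$
d_\omega(\mathcal F,\lambda,T)=\sup_{z_{1:T}}\sum_{t=1}^T\omega(z_t)\min\{1,U(z_t;z_{1:t-1})^2\}.
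$$

The choice $\omega\equiv1$ gives the dimension used by Zhao et al. (2025). We write $d(\mathcal F,\lambda,T)$ for the larger of that dimension and $1$.

**Lemma 3.3 (Gibbs variational principle; see Zhang, 2023).** For bounded $f$,

$$
V^f(s):=\tfrac1\eta\log\mathbb E_{a\sim\pi_{\rm ref}}e^{\eta f(s,a)}=\max_\pi\Big\{\mathbb E_{a\sim\pi}f(s,a)-\tfrac1\eta\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_{\rm ref}(\cdot|s)\big)\Big\}.
$$

The maximizer is the *Gibbs policy* $\pi_{\rm ref}(a|s)e^{\eta(f(s,a)-V^f(s))}$.

### 3.2 KL-Regularized Reinforcement Learning

An episode starts at $s_1\sim\rho$ and has $H$ stages. Given $z_h=(s_h,a_h)$, the pair $(r_h,s_{h+1})$ is drawn from an unknown stage-dependent kernel, with $|r_h|\le1$. Let $V_h^f$ be as in Lemma 3.3, with reference policy $\pi_{{\rm ref},h}$. Values at stage $H+1$ are zero, and

$$
Q_h^\pi(z)=\mathbb E[r_h+V_{h+1}^\pi(s_{h+1})\mid z_h=z],\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h}Q_h^\pi(s,a)-\tfrac1\eta\mathrm{KL}_h^\pi(s),
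$$

where $\mathrm{KL}_h^\pi(s)=\mathrm{KL}(\pi_h(\cdot|s)\|\pi_{{\rm ref},h}(\cdot|s))$. The objective is $J(\pi)=\mathbb EV_1^\pi(s_1)$. The Bellman operator is

$$
\mathcal T_hg(z)=\mathbb E[r_h+V_{h+1}^g(s_{h+1})\mid z_h=z].
$$

The optimal values satisfy $Q_h^*=\mathcal T_hQ_{h+1}^*$ and $V_h^*=V_h^{Q_h^*}$. Unrolling the definitions gives

$$
(V_h^*-V_h^\pi)(s)=\mathbb E^\pi\Big[\sum_{j\ge h}\mathrm{gap}_j^\pi(s_j)\,\Big|\,s_h=s\Big],\qquad \mathrm{gap}_h^\pi:=V_h^*-\mathbb E_{a\sim\pi_h}Q_h^*+\tfrac1\eta\mathrm{KL}_h^\pi\ge0. \tag{1}
$$

The learner has finite classes $\mathcal F_1,\dots,\mathcal F_H$ of $[0,1]$-valued functions. Put $\mathcal F_{H+1}=\{0\}$ and $N=\max_h|\mathcal F_h|$.

**Assumption 3.4 (Bellman completeness).** $\mathcal T_hg\in\mathcal F_h$ for all $h\in[H]$ and $g\in\mathcal F_{h+1}$.

This implies $Q_h^*\in\mathcal F_h$. For the deterministic rewards of Zhao et al. (2025), it also implies $|r_h|\le1$. A bandit is the case $H=1$, $\mathcal F_1=\mathcal R$.

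**Definition 3.5 (Total variance and random transitions).** Let $\sigma_h^2(z)=\mathrm{Var}(r_h+V_{h+1}^*(s_{h+1})\mid z_h=z)$ and

$$
\nu=\sup_{\pi,h,z}\Big\{\mathbb E^\pi\Big[\sum_{j\ge h}\sigma_j^2(z_j)\,\Big|\,z_h=z\Big]-2(Q_h^*-Q_h^\pi)(z)\Big\}.
$$

Let $\iota_h(z)=0$ if $z_h=z$ determines $s_{h+1}$, and $\iota_h(z)=1$ otherwise. Let $m$ be the largest value of $\sum_{h<H}\iota_h(z_h)$ over feasible trajectories.

The subtracted term discounts variance that only poor policies encounter.

**Lemma 3.6.** Always $0\le\nu\le3H$. If rewards are nonnegative and their total from any starting point is at most one, then $\nu\le3$.

Throughout, $\lambda\in(0,1]$ and $\delta\in(0,1)$ are inputs to the algorithms, and

$$
L=\log(3HN^3/\delta),\qquad \beta=L\log_2(2/\lambda),\qquad D=\sum_{h=1}^Hd(\mathcal F_h,\lambda,T).
$$

## 4 KL-Regularized Contextual Bandits

### 4.1 The Proposed Algorithm and Result

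Both of our algorithms use the same update, so we state it for a general stage $h$. The stage keeps a set $\mathcal C_h$, initially $\mathcal F_h\times\mathcal F_{h+1}$. A pair $(f,g)$ represents the hypothesis $f=\mathcal T_hg$. A triple $\tau=(f,f',g)$ is *live* if both $(f,g)$ and $(f',g)$ lie in $\mathcal C_h$.

The stage also keeps positive numbers called accounts, all initially $1$. The account $M_\tau$ bets against $(f,g)$ in the direction of $f'$, with stakes inversely proportional to a variance forecast $v$. The accounts $A_\tau$ and $A_+$ bet that $v$ is too small, and $A_-$ bets that it is too large.

> **Algorithm 1 (Calibrated update at stage $h$).**
>
> 1. Given $z_h$, set $e_\tau=f(z_h)-f'(z_h)$ for live $\tau=(f,f',g)$, and $e_\tau=0$ for other triples. Set
> $$b=b_h=e_+=\max_\tau|e_\tau|,\qquad p=p_h=\min\{1,\bar\eta(b_1+\dots+b_h)\},$$
> where $b_1,\dots,b_{h-1}$ come from the current episode.
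> 2. With the sum running over all triples and $+$, and with $u=0$ if $b=0$, set
> $$u=\frac{\sum_\tau A_\tau e_\tau^2}{A_-\,pb},\qquad v=\min\{1,\max\{u,b,\lambda\}\},\qquad w=\frac{pb}{v}\min\Big\{1,\frac uv\Big\}.$$
> 3. Observe $(r_h,s_{h+1})$. Set
> $$\mathrm{res}(f,g)=f(z_h)-r_h-V_{h+1}^g(s_{h+1}),\qquad y=\tfrac14\max_{(f,g)\in\mathcal C_h}\mathrm{res}(f,g)^2.$$
> 4. Update as follows, applying the middle rule also to $\tau=+$:
> $$M_\tau\leftarrow M_\tau\Big(1+\frac{e_\tau\,\mathrm{res}(f,g)}{48v}\Big),\quad A_\tau\leftarrow A_\tau\Big(1+\frac{e_\tau^2(y-v)}{2v^2}\Big),\quad A_-\leftarrow A_-\Big(1-\frac{w(y-v)}2\Big).$$
> 5. *Reject* $(f,g)$ if $M_{(f,f',g)}\ge e^L$ for some $f'$.

The quantities $b,p,v,w,y$ and $|e_\tau|/v$ all lie in $[0,1]$. We call $b$ the *width*.

For bandits, $g=0$, so $\mathcal C_1$ is a set of reward functions. In each round the learner plays the Gibbs policy of their pointwise maximum, runs Algorithm 1, and deletes the rejected functions.

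In either setting, if a set $\mathcal C_h$ becomes empty, the learner follows $\pi_{\rm ref}$ from then on. For the analysis we then put $e_\tau=b=w=y=0$ and $v=1$.

**Theorem 4.1.** Under Assumption 3.1, with probability at least $1-\delta$, for all $T$,

$$
\mathrm{Regret}(T)=O\Big(\beta\big[\eta\,d_{\sigma^2}(\mathcal R,\lambda,T)+(\kappa+\eta\lambda)\,d(\mathcal R,\lambda,T)\big]\Big).
$$

**Remark.** Taking $\lambda=1$ gives $O(\eta d\log(3N/\delta))$, which recovers the rate of Zhao et al. (2025). Taking $\lambda=1/\bar\eta$ gives the entry in Table 1. Appendix A extends the result to sub-Gaussian noise.

### 4.2 Proof Outline of Theorem 4.1

**Review of the earlier analysis.** Zhao et al. (2025) bound the regret by $O(\eta\sum_t\mathbb Eb_t^2)$, with widths from unweighted least squares. Those widths shrink at the worst-case rate even where there is no noise.

**Part I: An exact single-step identity.** Let $\psi(x)=x-(1-e^{-\eta x})/\eta$. This function is convex and nonnegative, and $0\le\psi'(x)\le\min\{\kappa,\eta x\}$ on $[0,1]$.

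**Lemma 4.2.** Let $\pi_h$ be the Gibbs policy of $\bar Q_h$. Put $q_h=\bar Q_h-Q_h^*$ and $\Lambda_h=V_h^{\bar Q_h}-V_h^*$. Then

$$
\mathrm{gap}_h^\pi(s)=\mathbb E_{a\sim\pi_h}\psi(q_h(s,a))-\psi(\Lambda_h(s)).
$$

**Part II: Optimism.** A bet against a correct hypothesis is fair, whatever forecast sets its stake.

**Lemma 4.3.** With probability at least $1-\delta/3$, no pair $(\mathcal T_hg,g)$ is ever rejected.

**Part III: Calibration.** The forecast need not be close to the true variance. It is chosen so that the total of the $A$-accounts cannot grow, which gives two inequalities on every sample path.

**Lemma 4.4.** Fix a stage, and let sums run over episodes $t\le T$. For every triple $\tau$, and for $\tau=+$,

$$
\sum_t\frac{e_{\tau,t}^2}{v_t^2}\,y_t\le3\sum_t\frac{e_{\tau,t}^2}{v_t}+4L. \tag{2}
$$

Moreover,

$$
\sum_tp_tb_t\le\sum_t\frac{p_tb_t}{v_t}(3y_t+\lambda)+\sum_t\frac{b_t^2}{v_t}+4L. \tag{3}
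$$

**Part IV: Summing the widths.** By (2), two surviving hypotheses with the same $g$ are close in the $1/v$-weighted norm. This gives the following bound.

**Lemma 4.5.** At each stage $h$, on every sample path and for every $\omega\ge0$,

$$
\sum_{t\le T}\omega(z_t)\frac{b_t^2}{v_t}\le401\,\beta\,d_\omega(\mathcal F_h,\lambda,T).
$$

Theorem 4.1 follows from (3) and Lemma 4.5, applied with $\omega=\sigma^2$ and $\omega=1$. Appendix A gives the details.

## 5 KL-Regularized RL

### 5.1 The Proposed Algorithm and Results

Let $\mathcal G_h=\{f:(f,g)\in\mathcal C_h\text{ for some }g\}$ and $\mathcal G_{H+1}=\{0\}$.

> **Algorithm 2 (Calibrated optimistic Gibbs policy).** In each episode:
>
> 1. Set $\bar Q_h=\max_{f\in\mathcal G_h}f$ pointwise, and let $\pi_h$ be its Gibbs policy.
> 2. Follow $\pi$, running Algorithm 1 at every stage.
> 3. For $h=H,\dots,1$, delete from $\mathcal C_h$ every rejected pair and every pair $(f,g)$ with $g\notin\mathcal G_{h+1}$.

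The function $\bar Q_h$ is never a regression target. For this reason we need neither a bonus class nor completeness for functions outside $\mathcal F_{h+1}$. The algorithm does not use $\nu$, $m$, $D$ or $T$.

**Theorem 5.1.** Let Assumption 3.4 hold, and put $\nu_\lambda=\nu+H\lambda$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,

$$
\mathrm{Regret}(T)=O\Big(\min\big\{\eta\nu_\lambda\beta D,\ \sqrt{\nu_\lambda\beta DT}\big\}+\kappa(m+1)\beta D\Big).
$$

The choice $\lambda=\min\{1,1/(\eta H)\}$ gives $O((\eta\nu+m+1)\beta D)$. For every $\eta$ and $\lambda$, the bound is $O(\eta H\beta D)$. It therefore saves at least a factor $H$ over Zhao et al. (2025), up to the logarithm in $\beta$, even when rewards can be negative.

**Corollary 5.2.** Suppose instead that $r_h\in[0,1]$, that the complete classes take values in $[0,H]$, and that $\eta\ge1$. Let $d=\max_hd(\mathcal F_h,1,T)$. After rescaling, Algorithm 2 satisfies, with probability at least $1-\delta$,

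$$
\mathrm{Regret}(T)=O\big(\eta H^3d\,L\log(2H)\big).
$$

*Proof.* Divide rewards and functions by $H$, and replace $\eta$ by $H\eta$. This divides the regret by $H$. Take $\lambda=1/H$. Then $\nu_\lambda\le4$ by Lemma 3.6, $m+1\le H$, and $d(\mathcal F_h/H,1/H,T)=d(\mathcal F_h,H,T)\le d$. Apply Theorem 5.1. ∎

**Theorem 5.3 (Lower bound).** Let $H,\ell\ge1$ and $K\ge400$ be integers with $\ell\log K\le K$. Suppose that $\nu_0\in(0,1]$, $\eta\nu_0\ge80\log K$ and $\nu_0T\ge100HK\ell$. There are classes $\mathcal F_h$ and a family of MDPs with the following properties.

1. $\log N=\ell\log K$, and $d(\mathcal F_h,\lambda,T)\le CK\log T$ for all $h$ and $\lambda>0$.
2. Each MDP satisfies Assumption 3.4, has nonnegative rewards with total at most one, and has $\nu\le\nu_0$ and $m=0$.
3. For every algorithm, some MDP in the family has
$$
\mathbb E\,\mathrm{Regret}(T)\ge c\min\Big\{\frac{\eta\nu_0HK\ell}{\log K},\ \sqrt{\nu_0HK\ell T}\Big\}.
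$$

Thus both branches of the minimum in Theorem 5.1 are tight up to logarithms. Taking $\nu_0=1$ and rescaling as above gives regret $\Omega(\eta H^3K\ell/\log K)$ when $\eta H\ge80\log K$ and $T\ge\eta^2H^3K\ell$. This matches Corollary 5.2.

### 5.2 Proof Outline of Theorem 5.1

**Review of the earlier decomposition.** Zhao et al. (2025) bound the gap at each stage by $\eta\mathbb Eq_h^2$. Since $q_h$ contains all later Bellman errors, each error is counted up to $H$ times. An unweighted Cauchy–Schwarz inequality then costs another factor $H$.

**Our analysis.** The negative term in Lemma 4.2 makes the gaps telescope. This removes the first factor.

**Lemma 5.4.** Let $\bar Q_{H+1}=0$. Suppose that $[0,1]$-valued functions $\bar Q_h$ and nonnegative functions $b_h$ satisfy $Q_h^*\le\bar Q_h\le\mathcal T_h\bar Q_{h+1}+b_h$. Let $\pi$ be the Gibbs policy of $\bar Q$, and let $p_h=\min\{1,\bar\eta\sum_{j\le h}b_j(z_j)\}$. Then

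$$
J(\pi^*)-J(\pi)\le2\kappa x,\qquad\text{where } x:=\mathbb E^\pi\sum_hp_hb_h(z_h).
$$

The weight $p_h$ depends only on the trajectory so far, so the forecaster can use it. Cauchy–Schwarz applied to (3) then leaves the sum $\sum_hp_h^2y_h$ in place of the second factor $H$. We bound this sum in terms of $x$ itself.

**Lemma 5.5.** Consider an episode before which no pair $(\mathcal T_hg,g)$ has been rejected. Then Lemma 5.4 applies to the widths of Algorithm 1, and

$$
\mathbb E^\pi\sum_hp_h^2(3y_h+\lambda)\le3\nu_\lambda\min\{1,2\bar\eta x\}+18(m+1)x.
$$

Summing over episodes gives a quadratic inequality for $\sum_tx_t$, which Appendix B solves.

### 5.3 Proof Outline of Theorem 5.3

We hide one good arm among $K$ in each of $H\ell$ states, with $\ell$ states assigned to each stage. By itself this class has eluder dimension of order $K\ell$ per stage, which is too large. We therefore add to every mean reward a weak random signature of the whole hypothesis for that stage. Any $32K$ distinct state–arm pairs then separate almost all pairs of hypotheses, which lowers the dimension to $\widetilde O(K)$. The signatures are too weak to speed up the search by more than a constant factor. Appendix C gives the proof.

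## 6 Conclusion

We have determined the minimax regret of online KL-regularized RL under Bellman completeness, up to logarithms, when $\eta\nu\gtrsim m+\log d$, $\nu\lesssim1$ and $\log N\lesssim d$. For rewards in $[0,1]$ per stage and $\eta\ge1$, the horizon exponent is three.

Two questions remain. We do not know whether the additive term $mD\log N$ is necessary when $\eta\nu\ll m$. Also, our algorithm enumerates triples of functions, so the results are statistical, and an oracle-efficient version is open.

## A Proofs for KL-Regularized Contextual Bandits

We prove Lemmas 4.2–4.5 for general $H$.

**Proof of Lemma 4.2.** Lemma 3.3 gives $\eta^{-1}\mathrm{KL}_h^\pi=\mathbb E_{\pi_h}\bar Q_h-V_h^{\bar Q_h}$. Hence $\mathrm{gap}_h^\pi=\mathbb E_{\pi_h}q_h-\Lambda_h$. The formula for the Gibbs policy gives

$$
\mathbb E_{\pi_h}e^{-\eta q_h}=e^{-\eta V_h^{\bar Q_h}}\,\mathbb E_{\pi_{{\rm ref},h}}e^{\eta Q_h^*}=e^{-\eta\Lambda_h}.
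$$

So the exponential terms cancel in $\mathbb E_{\pi_h}\psi(q_h)-\psi(\Lambda_h)$, leaving $\mathbb E_{\pi_h}q_h-\Lambda_h$. ∎

**Proof of Lemma 4.3.** Fix $h$ and $\tau=(\mathcal T_hg,f',g)$. The stake $e_\tau/(48v)$ is determined before $(r_h,s_{h+1})$ is drawn. The residual has conditional mean zero and absolute value at most $2$. Thus $M_\tau$ is a positive martingale starting at $1$. By Ville's inequality (Appendix D), it reaches $e^L$ with probability at most $e^{-L}$. There are at most $HN^2$ choices of $(h,\tau)$, and $HN^2e^{-L}\le\delta/3$. ∎

**Proof of Lemma 4.4.** One update changes the total of all $A$-accounts by

$$
\frac{y-v}2\Big(\frac{A_-\,pb\,u}{v^2}-A_-w\Big)=\frac{A_-\,pb}{2v}\,(y-v)\max\Big\{\frac uv-1,\,0\Big\}.
$$

If $u>v$, then $v=1\ge y$. So the change is never positive. All accounts are positive, and therefore each $A$-account stays at most $N^3+2\le e^L$.

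We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For $a,y,v\in[0,1]$ we have $(y-v)^2\le y+v$, so

$$
\log\Big(1+\frac{a(y-v)}2\Big)\ge\frac{a(y-v)}2-\frac{a(y+v)}4=\frac{a(y-3v)}4.
$$

Taking $a=e_\tau^2/v^2$ and summing over episodes gives (2). Exchanging $y$ and $v$ and taking $a=w$ gives

$$
\sum_tw_tv_t\le3\sum_tw_ty_t+4L.
$$

If $u\ge v$, then $pb=wv$. Otherwise either $v=b$, in which case $pb\le b^2/v$, or $v=\lambda$. In all cases,

$$
pb\le wv+\frac{b^2}v+\lambda\,\frac{pb}v.
$$

Summing and using $w\le pb/v$ gives (3). ∎

**Proof of Lemma 4.5.** Let $\tau=(f,f',g)$ be live in episode $t$, and let $\tau'=(f',f,g)$. Both triples were live in all earlier episodes, and both of their $M$-accounts are below $e^L$ when episode $t$ starts. Write $e_i=f(z_i)-f'(z_i)$ and $\Sigma=\sum_{i<t}e_i^2/v_i$.

In episode $i$, the residuals of $(f,g)$ and $(f',g)$ differ by $e_i$, and their squares sum to at most $8y_i$. The inequality $\log(1+x)\ge x-x^2$ and (2) give

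$$
2L\ge\log M_\tau+\log M_{\tau'}\ge\frac\Sigma{48}-\frac1{288}\sum_{i<t}\frac{e_i^2y_i}{v_i^2}\ge\frac\Sigma{96}-\frac L{72}.
$$

Hence $\Sigma\le200L$.

Group the episodes by the interval $(2^{-k-1},2^{-k}]$ that contains $v_t$. There are at most $\log_2(2/\lambda)$ groups. Fix a group $I$, and let $U_t$ be the uncertainty of $z_t$ relative to the earlier points of $I$. For $t\in I$ with $b_t>0$, choose a live triple attaining $b_t$. Then

$$
b_t^2\le U_t^2\Big(\lambda+\sum_{i\in I,\,i<t}e_i^2\Big)\le U_t^2\,(v_t+2v_t\Sigma)\le401\,L\,v_tU_t^2.
$$

Also $b_t^2/v_t\le1$. Thus $b_t^2/v_t\le401L\min\{1,U_t^2\}$. Multiply by $\omega(z_t)$ and apply Definition 3.2 to each group. ∎

**Proof of Theorem 4.1.** Let $\mathbb E_t$ denote expectation given the history before round $t$. While $R^*$ survives, $0\le q_1(z_t)\le b_t\le1$. Moreover, $\psi(b_t)\le b_t\psi'(b_t)\le\kappa p_tb_t$. Lemma 4.2 therefore gives

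$$
J(\pi^*)-J(\pi_t)\le\kappa\,\mathbb E_t[p_tb_t].
$$

In the same rounds, $4y_t\le2b_t^2+2(r_t-R^*(z_t))^2$, so $\mathbb E_t[y_t\mid z_t]\le b_t^2+\sigma^2(z_t)$.

Apply Lemma D.1(a) to $p_tb_ty_t/v_t\in[0,1]$, conditioning on the past and on $z_t$. Apply Lemma D.1(b) to $p_tb_t\in[0,1]$, conditioning on the past. These two events and that of Lemma 4.3 hold together with probability at least $1-\delta$. On their intersection, (3) and $p_t=\min\{1,\bar\eta b_t\}$ give

$$
\sum_tp_tb_t\le\sum_t\big(7+6\bar\eta\sigma^2(z_t)+\bar\eta\lambda\big)\frac{b_t^2}{v_t}+7L,
$$

and $\mathrm{Regret}(T)\le2\kappa(\sum_tp_tb_t+L)$. Lemma 4.5 and $\kappa\bar\eta=\eta$ finish the proof. ∎

**Sub-Gaussian noise.** Fix $T$, and let the noise $\xi=r-R^*(z)$ be conditionally $1$-sub-Gaussian. Put $\alpha=\delta/(2T)$ and $B=1+\sqrt{2\log(2/\alpha)}$. Conditionally on $z$, let $E$ be the union of $\{|\xi|>B-1\}$ and an independent event of probability $\alpha$. Then $\alpha\le\mathbb P(E)\le2\alpha$.

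Jensen's inequality gives $e^{\theta\mathbb E[\xi|E]}\le e^{\theta^2/2}/\alpha$ for all real $\theta$, so $|\mathbb E[\xi|E]|\le B-1$. Replace $\xi$ by $\mathbb E[\xi|E]$ on $E$. The new rewards lie in $[-B,B]$, with the same mean and no larger variance. They equal the original rewards in all $T$ rounds with probability at least $1-\delta$.

Now divide rewards and functions by $B$, replace $\eta$ by $B\eta$, and take $\lambda=\min\{1,1/(B\eta)\}$. Theorem 4.1 gives regret $O(\beta(\eta d_{\sigma^2}+Bd))$ with probability at least $1-2\delta$.

## B Proofs for KL-Regularized RL

Within an episode, we write $b_h$ for $b_h(z_h)$, and $\bar V_h$ for $V_h^{\bar Q_h}$. We set $p_0=0$.

### B.1 Regret Decomposition

**Proof of Lemma 5.4.** Lemma 3.3 gives $\bar V_h-V_h^\pi=\mathbb E_{\pi_h}(\bar Q_h-Q_h^\pi)$. Backward induction using $\bar Q_h\le\mathcal T_h\bar Q_{h+1}+b_h$ then gives

$$
(\bar Q_h-Q_h^\pi)(z_h)\le\mathbb E^\pi\Big[\sum_{j\ge h}b_j\,\Big|\,z_h\Big]. \tag{4}
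$$

Since $Q_h^\pi\le Q_h^*\le\bar Q_h$, the right side also bounds both $q_h$ and $Q_h^*-Q_h^\pi$.

Sum Lemma 4.2 over stages using (1). We have $\psi(\Lambda_1)\ge0$ and $\psi(\Lambda_{H+1})=0$. By convexity,

$$
J(\pi^*)-J(\pi)\le\mathbb E^\pi\sum_h\big[\psi(q_h)-\psi(\Lambda_{h+1})\big]\le\mathbb E^\pi\sum_h\psi'(q_h)(q_h-\Lambda_{h+1})\le\mathbb E^\pi\sum_h\psi'(q_h)\,b_h.
$$

The last step uses $\psi'(q_h)\ge0$ and

$$
\mathbb E[q_h-\Lambda_{h+1}\mid z_h]=(\bar Q_h-\mathcal T_h\bar Q_{h+1})(z_h)\le b_h.
$$

Stages with $p_h=1$ contribute at most $\kappa x$, because $\psi'(q_h)\le\kappa$. For the other stages, use $\psi'(q_h)\le\eta q_h$ and (4). Since $p_h$ is determined by $z_{1:h}$, the Markov property bounds their contribution by

$$
\eta\,\mathbb E^\pi\sum_h\mathbf 1\{p_h<1\}\,b_h\sum_{j\ge h}b_j=\kappa\,\mathbb E^\pi\sum_jb_j\Big(\bar\eta\sum_{h\le j}\mathbf 1\{p_h<1\}\,b_h\Big).
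$$

The last parenthesis equals $p_{h'}$, where $h'\in\{0,\dots,j\}$ is the last index with $p_{h'}<1$. It is therefore at most $p_j$, and these stages also contribute at most $\kappa x$. ∎

### B.2 Total Variance

**Proof of Lemma 3.6.** The choice $\pi=\pi^*$ gives $\nu\ge0$. Since $r_h+V_{h+1}^*\in[-1,2]$, each $\sigma_h^2$ is at most $9/4$, so $\nu\le3H$.

For $r_j\in[0,1]$,

$$
\sigma_j^2(z_j)\le\mathbb E\big[3r_j+V_{j+1}^*(s_{j+1})^2\mid z_j\big]-Q_j^*(z_j)^2.
$$

For any policy $\pi$,

$$
(V_j^*)^2-\mathbb E_{\pi_j}(Q_j^*)^2\le2V_j^*\big(V_j^*-\mathbb E_{\pi_j}Q_j^*\big)\le2\,\mathrm{gap}_j^\pi.
$$

Sum the first inequality over $j\ge h$, and apply the second for $j>h$. By (1), the expected total variance from $z_h$ is at most $3+2(Q_h^*-Q_h^\pi)(z_h)$. ∎

**Proof of Lemma 5.5.** The sets $\mathcal C_h$ are fixed during the episode, so $b_h$ is a fixed function of $z_h$.

*Step 1: Optimism.* Every $(f,g)\in\mathcal C_h$ has $g\in\mathcal G_{h+1}$. Conversely, every $g\in\mathcal G_{h+1}$ has $(\mathcal T_hg,g)\in\mathcal C_h$, because the sets only shrink and this pair has not been rejected. Backward induction gives $Q_h^*\in\mathcal G_h$.

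For $(f,g)\in\mathcal C_h$, the triple $(f,\mathcal T_hg,g)$ is live, so

$$
|f-\mathcal T_hg|\le b_h. \tag{5}
$$

Since $g\le\bar Q_{h+1}$ and $\mathcal T_h$ is monotone, $Q_h^*\le\bar Q_h\le\mathcal T_h\bar Q_{h+1}+b_h$. Thus Lemma 5.4 and (4) apply.

*Step 2: Surviving values are close to $V^*$.* Let $B_h(s)=\mathbb E^\pi[\sum_{j\ge h}b_j\mid s_h=s]$. For $f\in\mathcal G_h$, inequality (4) gives $V_h^f\le\bar V_h\le V_h^\pi+B_h$.

For the other direction, choose $g$ with $(f,g)\in\mathcal C_h$. Lemma 3.3 and (5) give

$$
V_h^f-V_h^\pi\ge\mathbb E_{\pi_h}(f-Q_h^\pi)\ge\mathbb E^\pi\big[-b_h+(V_{h+1}^g-V_{h+1}^\pi)(s_{h+1})\mid s_h\big].
$$

By induction, $V_h^f\ge V_h^\pi-B_h$. Both bounds also hold for $f=Q_h^*$. Hence

$$
|V_h^f-V_h^*|\le W_h:=\min\{1,2B_h\}\qquad\text{for all }f\in\mathcal G_h.
$$

*Step 3: Residuals.* For $(f,g)\in\mathcal C_h$, write

$$
\mathrm{res}(f,g)=(f-\mathcal T_hg)(z_h)-\big(r_h+V_{h+1}^*(s_{h+1})-Q_h^*(z_h)\big)-\zeta_g.
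$$

Here $\zeta_g$ is $(V_{h+1}^g-V_{h+1}^*)(s_{h+1})$ minus its conditional mean. It vanishes when $\iota_h=0$, and Step 2 gives

$$
\max_g|\zeta_g|\le\iota_h\big(W_{h+1}+\mathbb E[W_{h+1}\mid z_h]\big).
$$

The conditional second moment of the right side is at most $4\iota_h\mathbb E[W_{h+1}^2\mid z_h]\le8\iota_h\mathbb E[B_{h+1}\mid z_h]$. The square of a sum of three terms is at most three times the sum of their squares. With (5), this gives

$$
\mathbb E[y_h\mid z_{1:h}]\le b_h+\sigma_h^2+6\iota_h\,\mathbb E[B_{h+1}\mid z_h]. \tag{6}
$$

*Step 4: Summation.* Multiply (6) by $p_h^2$, sum over $h$, and take expectations. The first term contributes at most $x$.

For the second term, we use that $p_h$ is nondecreasing and determined by $z_{1:h}$. Definition 3.5 and (4) give

$$
\begin{aligned}
\mathbb E^\pi\sum_hp_h^2\sigma_h^2&=\mathbb E^\pi\sum_j(p_j^2-p_{j-1}^2)\sum_{h\ge j}\sigma_h^2\\
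&\le\mathbb E^\pi\sum_j(p_j^2-p_{j-1}^2)\Big(\nu+2\sum_{h\ge j}b_h\Big)\le\nu\,\mathbb E^\pi p_H^2+2x.
\end{aligned}
$$

For the third term,

$$
\mathbb E^\pi\sum_hp_h^2\iota_h\sum_{j>h}b_j\le\mathbb E^\pi\sum_jp_jb_j\sum_{h<j}\iota_h\le mx.
$$

Together with $\sum_hp_h^2\lambda\le H\lambda p_H^2$, these bounds give

$$
\mathbb E^\pi\sum_hp_h^2(3y_h+\lambda)\le3\nu_\lambda\,\mathbb E^\pi p_H^2+(9+18m)x.
$$

Finally, $p_h^2-p_{h-1}^2\le2p_h(p_h-p_{h-1})\le2\bar\eta p_hb_h$. Hence $\mathbb E^\pi p_H^2\le\min\{1,2\bar\eta x\}$. ∎

### B.3 Proof of Theorem 5.1

Let $x_t$ be the conditional expectation of $\sum_hp_{t,h}b_{t,h}$ given the history before episode $t$. Define

$$
X=\sum_{t\le T}x_t,\qquad \widehat X=\sum_{t,h}pb,\qquad \widehat Z=\sum_{t,h}p^2(3y+\lambda),\qquad \Gamma=\beta D.
$$

Note that $HL\le\Gamma$. Lemma 4.5 gives $\sum_{t,h}b^2/v\le401\Gamma$. By (2) with $\tau=+$, and since $\lambda\le v$,

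$$
\sum_{t,h}\frac{b^2}{v^2}(3y+\lambda)\le10\sum_{t,h}\frac{b^2}v+12HL\le4022\,\Gamma.
$$

Sum (3) over stages and apply Cauchy–Schwarz to its first term. On every sample path,

$$
\widehat X\le\sqrt{4022\,\Gamma\widehat Z}+405\,\Gamma. \tag{7}
$$

One episode adds at most $H$ to $\widehat X$ and at most $4H$ to $\widehat Z$. By Lemmas 4.3, D.1 and 5.5, the following hold for all $T$ with probability at least $1-\delta$:

$$
\mathrm{Regret}(T)\le2\kappa X,\qquad X\le2\widehat X+2\Gamma,
$$

$$
\widehat Z\le6\nu_\lambda\min\{T,2\bar\eta X\}+36(m+1)X+4\Gamma.
$$

Substituting into (7) gives

$$
X\le C\sqrt{\Gamma\nu_\lambda\min\{T,\bar\eta X\}}+C\sqrt{\Gamma(m+1)X}+C\Gamma.
$$

One of the three terms is at least $X/3$. If it is the first, then $X=O(\min\{\bar\eta\nu_\lambda\Gamma,\sqrt{\nu_\lambda\Gamma T}\})$. Otherwise $X=O((m+1)\Gamma)$. Multiply by $2\kappa$, and use $\kappa\bar\eta=\eta$ and $\kappa\le1$. ∎

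## C Proof of the Lower Bound

### C.1 Construction

Set

$$
\Delta=\max\Big\{\frac{8\log K}\eta,\ \sqrt{\frac{\nu_0HK\ell}T}\Big\}\le\frac{\nu_0}{10},\qquad \gamma=\frac\Delta{\sqrt K}\le\frac\Delta{20}.
$$

The states are the $S=H\ell$ pairs $(j,i)\in[H]\times[\ell]$. The initial state is uniform, and the state does not change during an episode. An action is a pair $(k,\varsigma)$ consisting of an arm $k\in[K]$ and a sign $\varsigma\in\{\pm1\}$. The reference policy is uniform.

Let $\Theta=[K]^\ell$. Each $\theta\in\Theta$ has a signature $c_\theta:[\ell]\times[K]\to\{\pm1\}$, chosen in Section C.2. Define

$$
\mu_\theta(i,k,\varsigma)=\frac{\nu_0}2+\Delta\mathbf 1\{k=\theta(i)\}+\gamma\varsigma\,c_\theta(i,k)\in(0,\nu_0).
$$

An MDP is indexed by $(\theta_1,\dots,\theta_H)\in\Theta^H$. In state $(j,i)$, the reward at stage $j$ is Bernoulli with mean $\mu_{\theta_j}(i,k,\varsigma)$. All other rewards are zero. Hence $m=0$ and $\nu\le\nu_0$.

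Both signs are available, so the multiset of values of $\mu_\theta(i,\cdot,\cdot)$ does not depend on $(\theta,i)$. Its regularized value from Lemma 3.3 is therefore a constant $V_0\in[0,1]$.

At state $(j,i)$, let $f_{h,\theta}$ equal $V_0$ if $j>h$, $\mu_\theta(i,\cdot,\cdot)$ if $j=h$, and $0$ if $j<h$. Take $\mathcal F_h=\{f_{h,\theta}:\theta\in\Theta\}$, so that $N=K^\ell$. For every $g\in\mathcal F_{h+1}$ we have $\mathcal T_hg=f_{h,\theta_h}$. This proves property 2.

### C.2 The Eluder Dimension

Call the elements of $[\ell]\times[K]$ *cells*. For a set $I$ of $32K$ cells, call two distinct hypotheses *$I$-close* if their signatures differ on fewer than $8K$ cells of $I$. Let $k_0=\lfloor32\log K\rfloor+1$.

*The signatures can be chosen so that every $I$ has at most $2k_0^2$ close pairs.* Draw all signature entries independently and uniformly. Along the edges of any forest on $\Theta$, the products $c_\theta c_{\theta'}$ are independent uniform sign vectors. By Hoeffding's inequality, each edge is $I$-close with probability at most $e^{-4K}$.

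There are at most $(\ell K)^{32K}\le e^{64K\log K}$ sets $I$. There are at most $N^{2k_0}\le e^{2Kk_0}$ forests with $k_0$ edges. So the probability that some such forest consists of $I$-close pairs, for some $I$, is at most $e^{64K\log K-2Kk_0}<1$.

Fix signatures for which this does not happen. For each $I$, a spanning forest of the graph of close pairs has fewer than $k_0$ edges. The graph thus has fewer than $2k_0$ non-isolated vertices, and at most $2k_0^2$ edges.

*Independent sequences are short.* Call $z$ *independent* of a list $z_1,\dots,z_n$ if some pair $f,f'\in\mathcal F_h$ satisfies

$$
(f-f')^2(z)>\sum_{i\le n}(f-f')^2(z_i).
$$

Consider a sequence in which each point is independent of its predecessors. Its points are distinct, and their states have $j=h$. If it has more than $64K$ points, the first $64K$ cover a set $I$ of $32K$ cells.

The nonzero values of $|\mu_\theta-\mu_{\theta'}|$ lie in $\{2\gamma,\Delta-2\gamma,\Delta,\Delta+2\gamma\}$. The value is at least $2\gamma$ wherever the signatures differ. A pair that is not $I$-close therefore accumulates a squared difference of at least $8K\cdot4\gamma^2=32\Delta^2$ on the first $64K$ points. It cannot witness the independence of any later point.

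A close pair can be a witness at most four times, because its witnessed values strictly increase. So the sequence has length at most $E:=64K+8k_0^2=O(K)$.

*From sequences to Definition 3.2.* We use the bucketing argument of Russo and Van Roy (2013). Given $z_{1:T}$, discard the points at which all functions agree. Put each remaining point in the first bucket whose current contents it is independent of. Each bucket receives at most $E$ points.

A point placed in bucket $n>1$ is dependent on $n-1$ disjoint lists of earlier points. Its squared uncertainty is thus at most $1/(n-1)$. Hence $d(\mathcal F_h,\lambda,T)\le E(2+\log T)$, which proves property 1.

### C.3 The Regret

An episode in state $(j,i)$ *plays* the arm chosen at stage $j$. It is a *hit* if this arm is $\theta_j(i)$. Playing that arm with a uniform sign, and following $\pi_{\rm ref}$ at other stages, has value $\nu_0/2+\Delta-\eta^{-1}\log K$. Every policy has value at most $\nu_0/2+\gamma+\Delta\,\mathbb P^\pi(\text{hit})$. Therefore

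$$
J(\pi^*)-J(\pi)\ge\Delta\big(\tfrac34-\mathbb P^\pi(\text{hit})\big). \tag{8}
$$

Put $n_1=\lfloor\nu_0/(96\Delta^2)\rfloor\ge1$ and $n=\lfloor n_1KS/48\rfloor$. Then $4n_1S\le n\le T$. We consider only the first $n$ episodes, since later ones have nonnegative regret.

Call the $n_1$-th play of an arm in a state a *trial*. There are at most $n/n_1$ trials. A trial *succeeds* if it is a hit, and the state is *solved* from then on.

Let $\mathbb P$ be the joint law of uniformly drawn $(\theta_1,\dots,\theta_H)$ and the history. Define $\mathbb Q$ in the same way, except that the Bernoulli mean is $\nu_0/2+\Delta$ for hits in already solved states, and $\nu_0/2$ otherwise.

The KL divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. Under $\mathbb Q$, this denominator is at least $\nu_0/5$. There are at most $n_1S$ hits in unsolved states. The chain rule gives

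$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{10}{\nu_0}\big(n\gamma^2+n_1S\Delta^2\big)\le\frac S8.
$$

Under $\mathbb Q$, the likelihood of the history depends on the parameters only through the outcomes of past trials. Given the history and those outcomes, the good arm of an unsolved state is thus uniform on the arms that have had no trial there.

Call a trial *early* if its state is unsolved and has had fewer than $K/2$ previous trials. Under $\mathbb Q$, an early trial succeeds with conditional probability at most $2/K$. So the number $G$ of successful early trials satisfies

$$
\mathbb E_{\mathbb Q}e^G\le\big(1+2(e-1)/K\big)^{n/n_1}\le e^{4n/(n_1K)}.
$$

At most $2n/(n_1K)$ states are solved by trials that are not early. By the Donsker–Varadhan inequality, the expected number of solved states under $\mathbb P$ is at most

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)+\frac{6n}{n_1K}\le\frac S4.
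$$

Each initial state is uniform and independent of the past. The expected number of episodes in solved states is therefore at most $n/4$. So the expected number of hits is at most $n/4+n_1S\le n/2$.

By (8), the expected regret, averaged over the family, is at least $n\Delta/4\ge c\,\nu_0KS/\Delta$. Substituting the value of $\Delta$ proves property 3. ∎

**Remark.** The bound also holds with known deterministic rewards and one extra stage. Replace each Bernoulli reward by a transition to one of two absorbing states, which pay $1$ and $0$ at the last stage. Then $m=1$, and the proof is unchanged.

## D Auxiliary Lemmas

We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale starting at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.
- *Hoeffding's inequality.* $\mathbb P(\mathrm{Bin}(n,\tfrac12)\le n/4)\le e^{-n/8}$.
- *Donsker–Varadhan inequality.* For bounded $G$, $\mathbb E_{\mathbb P}G\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^G$.

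**Lemma D.1.** Let $Y_t\in[0,B]$ be adapted to a filtration $(\mathcal H_t)$, and let $\bar Y_t=\mathbb E[Y_t\mid\mathcal H_{t-1}]$. Each of the following holds for all $T$ with probability at least $1-e^{-L}$:

$$
\text{(a)}\ \sum_{t\le T}Y_t\le2\sum_{t\le T}\bar Y_t+BL,\qquad\text{(b)}\ \sum_{t\le T}\bar Y_t\le2\sum_{t\le T}Y_t+2BL.
$$

*Proof.* Scale to $B=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_t(Y_t-2\bar Y_t)$ and $\exp\sum_t(\bar Y_t/2-Y_t)$ are supermartingales. Apply Ville's inequality. ∎
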